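# A short convergence proof for the backward differential deep learning-based scheme for nonlinear BSDEs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the consistency theorem of Kapllani and Teng for their differential learning backward dynamic programming (DLBDP) scheme. The scheme approximates the triple $(Y,Z,\Gamma)$ associated with a backward stochastic differential equation (BSDE) by deep neural networks (DNNs). After a linear change of variables, its loss is the weighted squared norm of a single residual. Expanding this square leads to one scalar recursion, which controls all three errors together. The theorem is obtained under the original assumptions and for every time partition. The regularity that it requires is proved directly, without results on partial differential equations (PDEs).

***Keywords*** *backward stochastic differential equations, deep neural networks, differential deep learning, Malliavin calculus, error analysis*

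## 1 Introduction

This paper studies a numerical scheme for the decoupled forward-backward system

$$
\begin{cases}
X_t=x_0+\int_0^t a(s,X_s)\,ds+\int_0^t b(s)\,dW_s,\\[2pt]
Y_t=g(X_T)+\int_t^T f(s,X_s,Y_s,Z_s)\,ds-\int_t^T Z_s\,dW_s,
\end{cases}
\qquad t\in[0,T]. \tag{1}
$$

Here $W$ is a $d$-dimensional Brownian motion, $X_t\in\mathbb R^d$, $Y_t\in\mathbb R$ and $Z_t\in\mathbb R^{1\times d}$. In option pricing, $Y$ is the price, $Z$ determines the hedge, and the spatial derivative $\Gamma$ of $Z$ measures the sensitivity of the hedge.

Huré, Pham and Warin [8] compute $(Y,Z)$ by training DNNs one time step after another, backward from $T$. Negyesi, Andersson and Oosterlee [11] add the equation for the Malliavin derivatives, which gives access to $\Gamma$, and train the two equations separately. The DLBDP scheme of Kapllani and Teng [10], also treated in the dissertation [9], trains them with one weighted loss. Its error bound is [10, Theorem 5.1]. The proof given there is the only one we know, and all comparisons below refer to the arXiv version of April 2024. That proof has six steps. It estimates $Y$ and $Z$ separately, bounds each half of the loss from both sides, and then returns to the earlier estimates to treat $\Gamma$. It also imports a classical solvability theorem for quasilinear PDEs and a path regularity theorem for $Z$.

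Our proof rests on three observations.

1. In the variable $U=(Y,Zb^{-1})$, the two equations form one system and the loss has one residual. Errors pass from one step to the next through a matrix $I+O(\Delta t_n)$.
2. The driver only has to be compared with its value at a reference point close to the exact solution. The nonlinearity and the coupling of the two losses then enter as a single small remainder.
3. The conditional variance of the residual absorbs both this remainder and the error in $\Gamma$. No separate argument for $\Gamma$ is needed.

Several ingredients come from earlier work. Bounding the loss from both sides is the method of [8], and absorption by the conditional variance goes back to [1, 16]. Inserting the exact solution into the scheme is the usual consistency argument; see [3, 4] for BSDEs. The equation for the gradient is classical [14]. When $\nabla_xa$ is not $1/2$-Hölder in time, we also use an $\mathbb L^2$ version of an estimate of Davie [5], which we prove with the integration by parts of Wang [15].

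Section 2 lists the assumptions and the textbook facts we use. Section 3 recalls the scheme, Section 4 proves the theorem, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Spaces and notation

The filtration $(\mathcal F_t)$ is the augmented filtration of $W$, so $x_0$ is deterministic. We use the following conventions.

- $|\cdot|$ is the Frobenius norm, and $\|\xi\|^2=\mathbb E|\xi|^2$. Gradients are rows.
- $\Delta=\{0=t_0<\dots<t_N=T\}$ is a partition with mesh $|\Delta|$ and Brownian increments $\Delta W_n$. When $n$ is fixed, $h=\Delta t_n=t_{n+1}-t_n$.
- $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$, $\mathbb E_n=\mathbb E_{t_n}$ and $b_n=b(t_n)$.
- The constants $c,C>0$ depend only on the data of (1) and on the weights in the loss. They do not depend on $\Delta$ or on the DNNs.

### 2.2 Malliavin calculus

Let $D$ be the Malliavin derivative, with domain $\mathbb D^{1,2}$, and put $D_n=D_{t_n}$. We use the chain rule, including the bound $|D\varphi(\xi)|\le L|D\xi|$ for a scalar $L$-Lipschitz function $\varphi$ [12, Propositions 1.2.3 and 1.2.4]. We also use the Clark–Ocone formula $G=\mathbb EG+\int_0^T\mathbb E_s[D_sG]\,dW_s$ for $G\in\mathbb D^{1,2}$ [12, Proposition 1.3.14]. By the Itô isometry it implies, for bounded progressive $k$,

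$$
\mathbb E\int_0^T D_sG\,k_s\,ds=\mathbb E\Big[G\int_0^Tk_s^\top dW_s\Big],
\qquad
\int_0^T\|\mathbb E_sD_sG\|^2ds\le\|G\|^2. \tag{2}
$$

### 2.3 Some results on BSDEs

The following conditions hold throughout. They are implied by Assumptions AX4 and AY4 of [10].

**AX.** The function $a$ is $C^2$ in $x$, with bounded first and second derivatives. Both $a$ and $b$ are $1/2$-Hölder in $t$, uniformly in $x$, and $bb^\top\ge cI$.

**AY.** The functions $g$ and $f(t,\cdot)$ are $C^2$, with uniformly bounded first and second derivatives. The functions $f,\nabla_xf,\nabla_yf,\nabla_zf$ are $1/2$-Hölder in $t$, uniformly in $(x,y,z)$. Moreover, $|f(t,x,y,z)|\le C(1+|x|^2)$.

**Theorem 2.1** (Forward equation; [17, Section 5.3], [12, Theorem 2.2.1]). *The Euler scheme $X_0^\Delta=x_0$, $X^\Delta_{n+1}=X_n^\Delta+a(t_n,X_n^\Delta)\Delta t_n+b_n\Delta W_n$ has uniformly bounded fourth moments, and $\|X_t-X_n^\Delta\|^2\le C|\Delta|$ on $[t_n,t_{n+1}]$. For $s\le t$,*

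$$
D_sX_t=b(s)+\int_s^t\nabla_xa(r,X_r)D_sX_r\,dr .
$$

In particular, $D_sX_t$ and its inverse are bounded, and $|D_sX_t-b(s)|\le C(t-s)$.

**Theorem 2.2** (A priori estimate; [2, Proposition 3.2]). *Let $d\mathcal Y_s=-H_s\,ds+dW_s^\top\mathcal Z_s$, where $\mathcal Y$ is a row vector and $\mathbb E[\sup_s|\mathcal Y_s|^2+\int_0^T|\mathcal Z_s|^2ds]<\infty$. If $|H_s|\le C(|\mathcal Y_s|+|\mathcal Z_s|)+\beta_s$ with $\beta\ge0$ progressive, then*

$$
|\mathcal Y_t|^2+\mathbb E_t\int_t^T|\mathcal Z_s|^2ds\le C\,\mathbb E_t\Big[|\mathcal Y_T|^2+\Big(\int_t^T\beta_s\,ds\Big)^2\Big].
$$

This conditional form follows from the usual one on multiplying the equation on $[t,T]$ by indicators of events in $\mathcal F_t$. BSDEs with Lipschitz drivers and square integrable data have unique solutions in this class [13].

**Theorem 2.3** (Malliavin differentiability; [7, Proposition 5.9]). *The pair $(Y,Z)$ is Malliavin differentiable. A version of its derivative satisfies $Z_t=D_tY_t$ and, for $t\ge s$,*

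$$
d(D_sY_t)=-\big(\nabla_xf\,D_sX_t+\nabla_yf\,D_sY_t+\nabla_zf\,D_sZ_t\big)dt+dW_t^\top D_sZ_t,
$$

*with $D_sY_T=\nabla_xg(X_T)D_sX_T$. The derivatives of $f$ are evaluated at $(t,X_t,Y_t,Z_t)$.*

We write $dW^\top D_sZ$ for the term denoted by $D_sZ\,dW$ in [10], so that all terms are rows.

## 3 The backward differential deep learning-based scheme

Fix weights $\omega_1,\omega_2>0$ with $\omega_1+\omega_2=1$. The choice in [10] is $\omega_1=1/(d+1)$. The scheme starts from $Y_N^*=g(X_N^\Delta)$ and $Z_N^*=\nabla_xg(X_N^\Delta)b_N$. For $n=N-1,\dots,0$, put

$$
\begin{aligned}
\xi_n&=Z^*_{n+1}b_{n+1}^{-1}\big(I+h\nabla_xa(t_n,X_n^\Delta)\big)b_n,\\
f_n(y,z)&=f(t_n,X_n^\Delta,y,z),\\
f_n^D(y,z,\gamma)&=\nabla_xf\,b_n+\nabla_yf\,z+\nabla_zf\,\gamma b_n,
\end{aligned}
$$

with the derivatives of $f$ evaluated at $(t_n,X_n^\Delta,y,z)$. The loss is

$$
\begin{aligned}
\mathbf L_n={}&\omega_1\big\|Y^*_{n+1}-y+hf_n(y,z)-z\Delta W_n\big\|^2\\
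&+\omega_2\big\|\xi_n-z+hf_n^D(y,z,\gamma)-\Delta W_n^\top\gamma b_n\big\|^2 .
\end{aligned}\tag{3}
$$

It is minimized over the outputs

$$
(y,z,\gamma)=\big(\phi_n^y(X_n^\Delta;\theta^y),\ \phi_n^z(X_n^\Delta;\theta^z),\ \phi_n^\gamma(X_n^\Delta;\theta^\gamma)\big)
$$

of three DNNs with separate parameters. As in the analysis of [10], the computed triple $(Y_n^*,Z_n^*,\Gamma_n^*)$ is an exact minimizer. About the DNNs we use only that their outputs are square integrable and that zero is a possible output.

## 4 Convergence analysis

We first merge the two equations. Put $p=zb(t)^{-1}$, $u=(y,p)$ and $v=(u,\gamma)$. Superscripts, as in $v^u,v^p,v^\gamma$, select components. Define

$$
\begin{aligned}
F(t,x,v)&=\big(f,\ \nabla_xf+\nabla_yf\,p+\nabla_zf\,\gamma\big)\in\mathbb R^{1\times(1+d)},\\
\sigma(t,v)&=\big((pb(t))^\top,\ \gamma\big)\in\mathbb R^{d\times(1+d)},\\
K(t,x)&=\operatorname{diag}\big(0,\nabla_xa(t,x)\big),
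\end{aligned}
$$

where $f$ and its derivatives are evaluated at $(t,x,y,pb(t))$. Let $F_n,\sigma_n,K_n$ denote these functions at $(t_n,X_n^\Delta)$, and let $V_n^*=(U_n^*,\Gamma_n^*)$ be the computed triple in the new variables. With the residual

$$
R_n(u',v)=u'(I+hK_n)-u+hF_n(v)-\Delta W_n^\top\sigma_n(v),
$$

the loss (3) becomes

$$
\mathbf L_n(v)=\|R_n(U^*_{n+1},v)B_n\|^2,\qquad B_n=\operatorname{diag}(\sqrt{\omega_1},\sqrt{\omega_2}\,b_n). \tag{4}
$$

The matrices $B_n$ and $B_n^{-1}$ are uniformly bounded. The function $F$ need not be Lipschitz. However, splitting its products in the form $A\gamma-\bar A\bar\gamma=A(\gamma-\bar\gamma)+(A-\bar A)\bar\gamma$ shows that

$$
|F(t,x,v)-F(\bar t,\bar x,\bar v)|\le C\big(|t-\bar t|^{1/2}+|x-\bar x|+|v-\bar v|\big) \tag{5}
$$

for **all** $v$, provided that $\bar v^p$ and $\bar v^\gamma$ are bounded by a constant. The first lemma supplies this bound for the exact solution.

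**Lemma 4.1.** *There are bounded processes $P$ and $\Gamma$ such that $Z_t=P_tb(t)$ and $D_sZ_t=\Gamma_tD_sX_t$ for $s\le t$. The processes $U=(Y,P)$ and $V=(U,\Gamma)$ satisfy $U_T=(g,\nabla_xg)(X_T)$ and*

$$
dU_t=-\big(U_tK(t,X_t)+F(t,X_t,V_t)\big)dt+dW_t^\top\sigma(t,V_t). \tag{6}
$$

*In particular, $\|U_t-U_s\|^2\le C|t-s|$.*

*Proof.* Let $(P,\Gamma)$ solve the linear BSDE

$$
dP=-\big(P\nabla_xa+\nabla_xf+\nabla_yf\,P+\nabla_zf\,\Gamma\big)dt+dW^\top\Gamma,\qquad P_T=\nabla_xg(X_T),
$$

whose bounded coefficients are evaluated along $(X,Y,Z)$. By the product rule, $(P_tD_sX_t,\Gamma_tD_sX_t)$ solves the equation of Theorem 2.3. Uniqueness gives the two identities, and hence (6). Theorem 2.2 gives

$$
|P_s|^2+\mathbb E_s\int_s^T|\Gamma_r|^2dr\le C. \tag{7}
$$

It remains to bound $\Gamma$. By the Markov property, $P_t=\psi(t,X_t)$, where $\psi(t,x)$ is the initial value of $P$ when the system is started at $(t,x)$. Start it at $(t,x)$ and at $(t,x')$, marking the second solution by primes. Since the noise is additive, $|X-X'|\le C|x-x'|$. Theorem 2.2 then gives $|Y-Y'|\le C|x-x'|$. Set

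$$
m(s)=|x-x'|+\sup_{r\ge s}\|P_r-P'_r\|_{\mathbb L^\infty},
$$

which is finite by (7). The drivers of $P$ and $P'$ differ by at most $C|\Gamma_s-\Gamma'_s|+C(1+|\Gamma_s|)m(s)$. Theorem 2.2, the Cauchy–Schwarz inequality and (7) therefore yield

$$
m(s)^2\le C|x-x'|^2+C\int_s^Tm(r)^2dr .
$$

By Grönwall's lemma, $\psi(t,\cdot)$ is Lipschitz, uniformly in $t$. The chain rule now bounds $D_sZ_t$, and so $\Gamma_t=D_sZ_t(D_sX_t)^{-1}$ is bounded almost everywhere. ∎

The scheme freezes the time argument of $\nabla_xa$. Writing $\underline r=t_n$ for $r\in[t_n,t_{n+1})$, we collect the resulting error in the bounded process

$$
S_t=\int_0^tP_r\big(\nabla_xa(r,X_r)-\nabla_xa(\underline r,X_r)\big)dr .
$$

The next lemma is immediate if $\nabla_xa$ is $1/2$-Hölder in time. It needs a proof only because AX requires this of $a$ alone.

**Lemma 4.2.** *For all $t\in[0,T]$, we have $\|S_t\|^2\le C|\Delta|$.*

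*Proof.* Let $A_t$ be the same integral without the factor $P_r$. Then $S_t=P_tA_t-\int_0^t(dP_r)A_r$, and $P$ and its drift and diffusion coefficients are bounded. So it suffices to prove the estimate for $A$.

An entry of $A_t$ has the form $J_0$, where $J_r=\int_r^t\partial_i\varphi(s,X_s)\,ds$ and $\varphi(s,x)$ is a component of $a(s,x)-a(\underline s,x)$. Note that $|\varphi|\le C|\Delta|^{1/2}$. Put $M=\max_{r\le t}\|J_r\|<\infty$.

Fix $r\in(0,t]$, let $\mathsf e$ be the $i$th unit vector, and set

$$
k_s=r^{-1}b(s)^{-1}\big(I-s\nabla_xa(s,X_s)\big)\mathsf e\,\mathbf 1_{s\le r},\qquad D^kG=\int_0^TD_sG\,k_s\,ds .
$$

The process $\chi_s=D^kX_s$ solves $\dot\chi=\nabla_xa\,\chi+bk$ with $\chi_0=0$. It therefore equals $s\mathsf e/r$ for $s\le r$, and $D_rX_s\,b(r)^{-1}\mathsf e$ for $s\ge r$. Hence

$$
D^k\big(\varphi(r,X_r)J_r\big)=\partial_i\varphi(r,X_r)J_r+\varphi(r,X_r)\,D_rJ_0\,b(r)^{-1}\mathsf e .
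$$

Since $|k|\le C/r$, the first formula in (2) gives

$$
\mathbb E[\partial_i\varphi(r,X_r)J_r]\le C|\Delta|^{1/2}\big(r^{-1/2}M+\|\mathbb E_rD_rJ_0\|\big).
$$

Insert this into $\|J_s\|^2=2\int_s^t\mathbb E[\partial_i\varphi(r,X_r)J_r]\,dr$ and use the second formula in (2). The result is $M^2\le C|\Delta|^{1/2}M$. ∎

We now recall the quantities in the theorem. The $\mathbb L^2$-regularity of $DZ$ is

$$
\varepsilon^{DZ}(|\Delta|)=\sum_{n=0}^{N-1}\int_{t_n}^{t_{n+1}}\|D_nZ_t-Q_n\|^2dt,
\qquad Q_n=\frac1h\,\mathbb E_n\int_{t_n}^{t_{n+1}}D_nZ_t\,dt .
$$

The regression targets are measurable functions of $X_n^\Delta$ satisfying

$$
\begin{aligned}
\hat Y_n&=\mathbb E_nY^*_{n+1}+hf_n(\hat Y_n,\hat Z_n),\\
\hat Z_n&=\mathbb E_n\xi_n+hf^D_n(\hat Y_n,\hat Z_n,\hat\Gamma_n),\\
\hat\Gamma_nb_n&=h^{-1}\mathbb E_n[\Delta W_n\xi_n].
\end{aligned}\tag{8}
$$

Any solution may be used. For small $h$ one exists, by Brouwer's theorem and measurable selection. The approximation errors of the DNNs are

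$$
\varepsilon_n^y=\inf_{\theta^y}\|\hat Y_n-\phi_n^y\|^2,\qquad
\varepsilon_n^z=\inf_{\theta^z}\|\hat Z_n-\phi_n^z\|^2,\qquad
\varepsilon_n^\gamma=\inf_{\theta^\gamma}\|(\hat\Gamma_n-\phi_n^\gamma)b_n\|^2,
$$

with the networks evaluated at $X_n^\Delta$. The total error is

$$
\mathcal E=\max_{0\le n\le N}\|Y_{t_n}-Y_n^*\|^2+\max_{0\le n\le N}\|Z_{t_n}-Z_n^*\|^2+\sum_{n=0}^{N-1}\int_{t_n}^{t_{n+1}}\|D_nZ_t-\Gamma_n^*b_n\|^2dt .
$$

**Theorem 4.1** (Consistency of the DLBDP scheme; [10, Theorem 5.1]). *Under AX and AY, there is a constant $C$ such that, for every partition $\Delta$,*

$$
\begin{aligned}
\mathcal E\le C\Big\{&\|g(X_T)-g(X_N^\Delta)\|^2+\|\nabla_xg(X_T)-\nabla_xg(X_N^\Delta)\|^2+|\Delta|+\varepsilon^{DZ}(|\Delta|)\\
&+N\sum_{n=0}^{N-1}\big(\omega_1\varepsilon_n^y+\omega_2\varepsilon_n^z\big)+\sum_{n=0}^{N-1}\big(\omega_2\varepsilon_n^y+\omega_1\varepsilon_n^z+\omega_2\varepsilon_n^\gamma\big)\Big\}.
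\end{aligned}
$$

The same bound holds with $\Gamma_tb(t)$ in place of $D_nZ_t$ in $\mathcal E$, since these differ by at most $C|\Delta|^{1/2}$.

*Proof.* We compare the scheme with the reference values

$$
\bar U_n=U_{t_n}+(0,S_{t_n}),\qquad\bar\Gamma_n=Q_nb_n^{-1},\qquad\bar V_n=(\bar U_n,\bar\Gamma_n).
$$

By Lemma 4.1, inequality (5) applies with $\bar v=\bar V_n$. Put

$$
\begin{aligned}
e_n&=\|U_n^*-\bar U_n\|^2,& e'_n&=h\|\Gamma_n^*-\bar\Gamma_n\|^2,\\
\eta_n&=\varepsilon_n^y+\varepsilon_n^z+h\varepsilon_n^\gamma,\qquad& \lambda_n&=h|\Delta|+\int_{t_n}^{t_{n+1}}\|D_nZ_t-Q_n\|^2dt .
\end{aligned}
$$

*Step 1. The residual of the reference values.* By (6) and the definition of $S$, the residual $\rho_n=R_n(\bar U_{n+1},\bar V_n)$ equals

$$
\begin{aligned}
&\int_{t_n}^{t_{n+1}}\big(\bar U_{n+1}K_n-U_tK(t_n,X_t)+F_n(\bar V_n)-F(t,X_t,V_t)\big)dt\\
&\qquad+\int_{t_n}^{t_{n+1}}dW_t^\top\big(\sigma(t,V_t)-\sigma_n(\bar V_n)\big).
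\end{aligned}
$$

On this interval, Theorem 2.1 and the two lemmas give

$$
\|X_t-X_n^\Delta\|^2+\|U_t-\bar U_{n+1}\|^2+\|V_t-\bar V_n\|^2\le C\big(|\Delta|+\|D_nZ_t-Q_n\|^2\big).
$$

By (5) and the boundedness of $P$, the squared norms of both integrands obey the same bound. Thus

$$
\|\mathbb E_n\rho_n\|^2\le Ch\lambda_n,\qquad\|\rho_n\|^2\le C\lambda_n. \tag{9}
$$

*Step 2. One minimization.* Suppose that $h\le h_0$, where $h_0\le1$ is a sufficiently small constant. Define

$$
\delta=R_n(U^*_{n+1},\bar V_n),\qquad\mu=\mathbb E_n\delta,\qquad\nu=h^{-1}\mathbb E_n[\Delta W_n\delta].
$$

Bessel's inequality gives $h\|\nu\|^2\le\|\delta-\mu\|^2$. All remainders will be measured by

$$
\kappa^2=h^2\|\mu\|^2+h\|\delta-\mu\|^2 .
$$

Let $\hat V_n$ be the target (8) in the new variables, and let $\hat R=R_n(U^*_{n+1},\hat V_n)$. The equations (8) say exactly that

$$
\mathbb E_n\hat R=0,\qquad\mathbb E_n[\Delta W_n\hat R]=h\,(\zeta,0) \tag{10}
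$$

for some column $\zeta$. In terms of $\hat w=\hat V_n-\bar V_n$, they read

$$
\hat w^u=\mu+h\big(F_n(\hat V_n)-F_n(\bar V_n)\big),\qquad\sigma_n(\hat w)+(\zeta,0)=\nu .
$$

So $|\hat w^u-\mu|\le Ch|\hat w|$ by (5), and $|\hat w^\gamma|\le|\nu|$. For small $h_0$ it follows that $|\hat w|+|\zeta|\le C(|\mu|+|\nu|)$. Therefore

$$
h\|\hat w\|+h\|\zeta\|+\|\hat w^u-\mu\|\le C\kappa,\qquad h\|\hat w^\gamma\|^2\le\|\delta-\mu\|^2. \tag{11}
$$

Now take any square integrable, $\mathcal F_{t_n}$-measurable $v=\hat V_n+w$, and write

$$
\|w\|_h^2=\|w^u+\Delta W_n^\top\sigma_n(w)\|^2=\|w^u\|^2+h\|\sigma_n(w)\|^2\ \ge\ h\|w\|^2.
$$

The residual at $v$ is $\hat R-q$, where

$$
q=w^u+\Delta W_n^\top\sigma_n(w)-h\big(F_n(v)-F_n(\hat V_n)\big).
$$

Comparing both values of $F_n$ with $F_n(\bar V_n)$, we obtain from (5) and (11), for small $h_0$,

$$
\big|\,\|q\|-\|w\|_h\big|\le Ch\big(\|w\|+\|\hat w\|\big)\le\tfrac12\|w\|_h+C\kappa .
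$$

Expanding the square in (4) and using (10) gives

$$
\mathbf L_n(v)-\mathbf L_n(\hat V_n)=\|qB_n\|^2-2\omega_1h\,\mathbb E[w^pb_n\zeta].
$$

By (11), the last term has modulus at most $C\kappa\|w\|_h$. Young's inequality now yields

$$
c\|w\|_h^2-C\kappa^2\le\mathbf L_n(v)-\mathbf L_n(\hat V_n)\le C\|w\|_h^2+C\kappa^2. \tag{12}
$$

Over the outputs $v$ of the DNNs, the infimum of $\|w\|_h^2$ is at most $C\eta_n$, and $V_n^*$ minimizes the middle term. Hence $\|V_n^*-\hat V_n\|_h^2\le C(\eta_n+\kappa^2)$. Together with (11), this gives a constant $C_1\ge1$ such that

$$
\|U_n^*-\bar U_n-\mu\|^2\le C_1(\eta_n+\kappa^2),\qquad e'_n\le2\|\delta-\mu\|^2+C_1(\eta_n+\kappa^2). \tag{13}
$$

*Step 3. The recursion.* Put $\tau_n=16C_1h+1/N$, so that $\sum_n\tau_n\le C$. Decrease $h_0$ so that $16C_1h_0\le1$. We claim that, for every $n$,

$$
e_n+\tfrac18e'_n\le(1+C\tau_n)\,e_{n+1}+C\big(\lambda_n+\eta_n/\tau_n\big). \tag{14}
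$$

If $h\le h_0$, then $\tau_n\le2$, and (13) with Young's inequality gives

$$
\begin{aligned}
e_n+\tfrac18e'_n&\le(1+\tau_n)\|\mu\|^2+\tfrac14\|\delta-\mu\|^2+\frac{4C_1}{\tau_n}(\eta_n+\kappa^2)\\
&\le(1+2\tau_n)\|\mu\|^2+\tfrac12\|\delta-\mu\|^2+\frac{4C_1}{\tau_n}\eta_n .
\end{aligned}
$$

Moreover $\delta=\vartheta+\rho_n$, where $\vartheta=(U^*_{n+1}-\bar U_{n+1})(I+hK_n)$. By (9),

$$
\|\mu\|^2\le(1+h)\|\mathbb E_n\vartheta\|^2+C\lambda_n,\qquad\tfrac12\|\delta-\mu\|^2\le\|\vartheta-\mathbb E_n\vartheta\|^2+C\lambda_n .
$$

Since $\|\mathbb E_n\vartheta\|^2+\|\vartheta-\mathbb E_n\vartheta\|^2=\|\vartheta\|^2\le(1+Ch)e_{n+1}$, we obtain (14).

If $h>h_0$, then $\tau_n$ and $\lambda_n$ are bounded below, so it suffices to show that $\|V_n^*\|^2\le C(1+e_{n+1})$. Comparison with the zero output shows that $R=R_n(U^*_{n+1},V_n^*)$ satisfies $\|R\|^2\le C(1+e_{n+1})$. The centered part $R-\mathbb E_nR$ gives the same bound for $h\|\sigma_n(V_n^*)\|^2$, and hence for $Z_n^*$ and $\Gamma_n^*$. The first component of $\mathbb E_nR$ gives it for $Y_n^*$, because $|f|\le C(1+|x|^2)$. This proves the claim.

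Multiply (14) by $\prod_{j<n}(1+C\tau_j)$, which lies between $1$ and a constant, and telescope:

$$
\max_ne_n+\sum_ne'_n\le C\Big(e_N+\sum_n\lambda_n+\sum_n\eta_n/\tau_n\Big).
$$

Here $\sum_n\lambda_n=T|\Delta|+\varepsilon^{DZ}(|\Delta|)$ and $\eta_n/\tau_n\le N(\varepsilon_n^y+\varepsilon_n^z)+\varepsilon_n^\gamma$. Finally, Lemma 4.2 and the triangle inequality give

$$
\begin{aligned}
e_N&\le2\|(g,\nabla_xg)(X_T)-(g,\nabla_xg)(X_N^\Delta)\|^2+C|\Delta|,\\
\mathcal E&\le C\Big(\max_ne_n+\sum_ne'_n+\sum_n\lambda_n\Big).
\end{aligned}
$$

As $\omega_1,\omega_2>0$, the theorem follows. ∎

The bound $|f|\le C(1+|x|^2)$ was needed only for steps longer than $h_0$. Without it the theorem still holds whenever $|\Delta|\le h_0$, which covers drivers that grow linearly in $(y,z)$.

The proof also settles four points at which the argument in [10] needs further justification.

1. Equations (29) and (42) of [10] treat $\hat Z_n$ as $h^{-1}\mathbb E_n[Y^*_{n+1}\Delta W_n^\top]$, that is, they take $\zeta=0$. This does not follow from (8). The discrepancy is the cross term in Step 2.
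2. The driver $f^D$ is not globally Lipschitz. We use (5) only at $\bar V_n$, and Lemma 4.1 provides the required bound without the PDE result [6] invoked in [10].
3. The Grönwall argument in [10] passes from the error in $D_nY_{t_{n+1}}$ to the error in $Z_{t_{n+1}}$. This involves the factor $b_{n+1}^{-1}b_n$, which is only $I+O(h^{1/2})$, and the error from freezing $\nabla_xa$. The variable $p$ removes the first, and $S$ accounts for the second.
4. Step 6 of [10] sums $N$ errors with no small factor in front. In (14) these errors telescope.

## 5 Conclusions

The consistency theorem for the DLBDP scheme reduces to the residual estimate (9), the two-sided inequality (12) and the recursion (14). Treating $Y$ and $Zb^{-1}$ as one unknown removes the parallel estimates for the two equations, and the error in $\Gamma$ is controlled within the same recursion. The argument needs no restriction on the partition and no regularity of the DNNs beyond square integrability.

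## References

[1] B. Bouchard and N. Touzi, *Discrete-time approximation and Monte-Carlo simulation of backward stochastic differential equations*, Stochastic Process. Appl., 111 (2004), pp. 175–206.

[2] P. Briand, B. Delyon, Y. Hu, E. Pardoux and L. Stoica, *$L^p$ solutions of backward stochastic differential equations*, Stochastic Process. Appl., 108 (2003), pp. 109–129.

[3] J.-F. Chassagneux, J. Chen and N. Frikha, *Deep Runge-Kutta schemes for BSDEs*, arXiv:2212.14372.

[4] J.-F. Chassagneux and D. Crisan, *Runge–Kutta schemes for backward stochastic differential equations*, Ann. Appl. Probab., 24 (2014), pp. 679–720.

[5] A. M. Davie, *Uniqueness of solutions of stochastic differential equations*, Int. Math. Res. Not. (2007), arXiv:0709.4147.

[6] F. Delarue and S. Menozzi, *A forward–backward stochastic algorithm for quasi-linear PDEs*, Ann. Appl. Probab., 16 (2006), pp. 140–184.

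[7] N. El Karoui, S. Peng and M. C. Quenez, *Backward stochastic differential equations in finance*, Math. Finance, 7 (1997), pp. 1–71.

[8] C. Huré, H. Pham and X. Warin, *Deep backward schemes for high-dimensional nonlinear PDEs*, Math. Comp., 89 (2020), pp. 1547–1579.

[9] L. Kapllani, *Deep Learning-Based Schemes for Solving High-Dimensional Nonlinear BSDEs and Their Uncertainty Quantification*, Dissertation, University of Wuppertal, 2025.

[10] L. Kapllani and L. Teng, *A backward differential deep learning-based algorithm for solving high-dimensional nonlinear backward stochastic differential equations*, arXiv:2404.08456, April 2024.

[11] B. Negyesi, K. Andersson and C. W. Oosterlee, *The One Step Malliavin scheme: new discretization of BSDEs implemented with deep learning regressions*, IMA J. Numer. Anal. (2024), drad092.

[12] D. Nualart, *The Malliavin Calculus and Related Topics*, 2nd ed., Springer, 2006.

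[13] E. Pardoux and S. Peng, *Adapted solution of a backward stochastic differential equation*, Systems Control Lett., 14 (1990), pp. 55–61.

[14] E. Pardoux and S. Peng, *Backward stochastic differential equations and quasilinear parabolic partial differential equations*, in Lecture Notes in Control and Information Sciences 176, Springer, 1992, pp. 200–217.

[15] F.-Y. Wang, *Integration by parts formula and shift Harnack inequality for stochastic equations*, Ann. Probab., 42 (2014), pp. 994–1019.

[16] J. Zhang, *A numerical scheme for BSDEs*, Ann. Appl. Probab., 14 (2004), pp. 459–488.

[17] J. Zhang, *Backward Stochastic Differential Equations*, Springer, 2017.
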